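# Global Optimization of Ridge Parameters based on Likelihood-Type Model Selection Criteria in Multivariate Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

### Abstract

In multivariate generalized ridge regression, the ridge parameters minimizing a model selection criterion are known to lie in a one-parameter class when fit is measured by the Lawley–Hotelling trace. For likelihood-based criteria such as AIC and BIC with several responses, the available iterations have no guarantee of global optimality. We extend the one-parameter class to every distance whose gradient is positive definite and order-reversing, including the log-determinant, provided that the criterion is quasi-concave in the distance and the degrees of freedom. For rational data, this gives an $\epsilon$-minimizer of the generalized information criterion (GIC) in time polynomial in the input length, the penalty coefficient and $1/\epsilon$. A second algorithm encloses all minimizers. For any data and almost every penalty coefficient, its error bound is halved by each pair of submodular minimizations of bounded size. Under normality, the same holds almost surely for any fixed coefficient, with an explicit high-probability bound on the size. In contrast, minimizing the bias-corrected AIC or the Bartlett–Nanda–Pillai criterion is NP-hard when the number of responses is part of the input.

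**Key words:** Generalized information criterion, Generalized ridge regression, Global optimization, Multivariate analysis, NP-hardness, Submodularity.

## 1. Introduction

Suppose that $p$ responses and $k$ explanatory variables are observed on $n\ge k+p+1$ individuals and are arranged in an $n\times p$ matrix $Y$ and an $n\times k$ matrix $X$. We work with the model

$$Y=1_n\mu'+X\Xi+\mathcal E,\tag{1.1}$$

where $X'1_n=0_k$, $\mathrm{rank}(X)=k$, and the rows of $\mathcal E$ are independent with mean $0_p$ and positive definite covariance matrix $\Sigma$. The generalized ridge estimator of Hoerl & Kennard (1970) shrinks each principal direction of $X$ by its own ridge parameter. Its multivariate version, the MGR estimator, was studied by Yanagihara *et al.* (2009) and Nagai *et al.* (2012). Choosing the $k$ ridge parameters by a model selection criterion (MSC) requires a $k$-dimensional minimization, which is not convex in general.

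Nagai *et al.* (2012) solved this problem for the generalized $C_p$ criterion. When $p=1$, Yanagihara (2018) solved it for generalized cross-validation, and Ohishi *et al.* (2020) treated a wide class of criteria that includes the GIC (Nishii, 1984).

The closest work to ours is Ohishi (2021). For general $p$ and the Lawley–Hotelling (LH) distance, its Theorem 1 places the minimizer in a one-parameter class, and its Theorem 2 reduces the search to at most $k+1$ candidates under a condition on the derivative. These theorems do not cover AIC, BIC or any other GIC when $p\ge2$, because those criteria use the likelihood-ratio (LR) distance, a log-determinant. For this distance Ohishi (2021) gives a fixed-point iteration, a coordinate descent algorithm and a plug-in iteration. To our knowledge, no polynomial-time method with a global guarantee has been given.

In this paper we prove the following.

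1. The one-parameter class extends to a family of distances containing both LH and LR, for quasi-concave criteria (Theorem 1). The theorem also contains the LH result for general smooth criteria.
2. At most $km+1$ candidates minimize all these quasi-concave criteria up to an error of order $m^{-2}$ (Theorem 2). In particular, for rational data the GIC is minimized within $\epsilon$ in time polynomial in the input length, the penalty coefficient and $1/\epsilon$ (Corollary 1).
3. The dependence on $1/\epsilon$ becomes logarithmic when a certain condition number is finite (Theorem 3). We bound this number for most penalty coefficients and any data, and with high probability for any coefficient and normal errors (Theorem 4).
4. The two remaining criteria of Ohishi (2021), $\mathrm{AIC_C}$ and BNPC, are NP-hard to minimize when $p$ may grow (Theorem 5).

Several tools are borrowed. Submodularity of the log-determinant is classical; see Friedland & Gaubert (2013) and Bach (2019). Monotonicity of the minimizers of submodular functions is due to Topkis (1978). Bach (2018, 2019) and Axelrod *et al.* (2020) minimize continuous submodular functions by discretization, at a cost polynomial in $1/\epsilon$. Successive grid refinement was used for convex problems by Hochbaum & Shanthikumar (1990), and Theorem 4 is in the spirit of smoothed analysis (Spielman & Teng, 2004). Our contribution is to bring this structure to ridge parameter optimization, with error bounds free of the data, certified enclosures for the nonconvex problem, and bounds on their cost.

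Section 2 sets up the criteria. Section 3 gives the one-parameter class and the candidate set. Section 4 treats high-precision optimization, and Section 5 gives the hardness results. The proofs are collected in the Appendix.

## 2. Preliminaries

Write the singular value decomposition as $X=P_1D^{1/2}Q'$, where $P_1$ is $n\times k$, and put

$$Z=(z_1,\dots,z_k)'=P_1'Y,\qquad W=Y'(I_n-1_n1_n'/n-P_1P_1')Y.$$

We assume that $W$ is nonsingular. Every $Z$ and every positive definite $W$ can occur: take $Y=P_1Z+P_3W^{1/2}$, where the $p$ columns of $P_3$ are orthonormal and orthogonal to $1_n$ and $P_1$.

For $\delta\in[0,1]^k$ and $\Delta=\mathrm{diag}(\delta)$, the MGR estimator is $\hat\Xi_\delta=Q(I_k-\Delta)D^{-1/2}Z$. Its residual sum of squares matrix is $W+B_\delta$ and its degrees of freedom are $\mathrm{df}(\delta)$, where

$$B_\delta=\sum_{j=1}^k\delta_j^2z_jz_j',\qquad \mathrm{df}(\delta)=p\{k+1-s(\delta)\},\qquad s(\delta)=\sum_{j=1}^k\delta_j.$$

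Let $z_j^*=W^{-1/2}z_j$ and $B_\delta^*=W^{-1/2}B_\delta W^{-1/2}$. Following Ohishi (2021), we consider

$$\mathrm{MSC}(\delta)=f(r(\delta),\mathrm{df}(\delta)),\qquad r(\delta)=g(B_\delta^*).\tag{2.1}$$

**Definition 1. (Class of the distance $g$)** The function $g$ is continuously differentiable near the cone of positive semidefinite matrices, and on this cone its gradient $\dot G$ satisfies:

(G1) $\dot G(A)$ is positive definite.

(G2) $A\preceq B$ implies $\dot G(A)\succeq\dot G(B)$.

The class contains $g_{\rm LH}(A)=\mathrm{tr}A$ and $g_{\rm LR}(A)=\log|I_p+A|$, whose gradients are $I_p$ and $(I_p+A)^{-1}$. An inequality of type (G2) appears in Proposition 5 of Ohishi (2021), where it is used to prove convergence of an iteration.

**Definition 2. (Class of the function $f$)** The function $f(r,u)$ is continuously differentiable on $\mathcal R=[r(0_k),r(1_k)]\times[p,p(k+1)]$, and its partial derivatives $\dot f_r$ and $\dot f_u$ are positive.

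In Sections 2–4, $g$ and $f$ belong to these classes. We call $f$ quasi-concave if its value on any segment of $\mathcal R$ is at least the smaller of its values at the two ends. Define

$$\Psi_h(\delta)=r(\delta)-2hs(\delta),\qquad c_j(\delta)=z_j^{*\prime}\dot G(B_\delta^*)z_j^*,\qquad q_j=c_j(0_k).$$

The GIC with penalty coefficient $\alpha>0$ is, up to additive constants,

$$\mathrm{GIC}(\delta)=ng_{\rm LR}(B_\delta^*)+\alpha\,\mathrm{df}(\delta)=n\Psi_h(\delta)+\text{const},\qquad h=\frac{\alpha p}{2n}.\tag{2.2}$$

It is AIC for $\alpha=2$ and BIC for $\alpha=\log n$.

Vectors are ordered elementwise, and $\wedge$ and $\vee$ denote the elementwise minimum and maximum. A function $F$ is *submodular* if $F(a\wedge b)+F(a\vee b)\le F(a)+F(b)$ for all $a,b$. Adding a function of one coordinate preserves this property. The next three lemmas are proved in Appendix A.1.

**Lemma 1.** *The function $r$ is nondecreasing and submodular. It is concave in each $\delta_j^2$ when the other coordinates are fixed, and $\partial r/\partial\delta_j=2\delta_jc_j(\delta)$ with $0\le c_j(\delta)\le q_j$.*

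The second lemma is a quantitative form of Topkis's comparison argument.

**Lemma 2.** *Let $F_2$ be submodular, and let $F_1-F_2-\kappa s$ be nondecreasing for some $\kappa\ge0$. If $F_2(b)\le F_2(a\vee b)+\rho$, then*

$$\kappa\,s(a-a\wedge b)\le F_1(a)-F_1(a\wedge b)+\rho.$$

A *grid problem* is the minimization of $\Psi_h$ over a product $\prod_j\Gamma_j$ of finite subsets of $[0,1]$. Its *size* is $N=\sum_j(\#\Gamma_j-1)$. A *$\rho$-solution* is a grid point whose value is within $\rho$ of the minimum over the grid.

**Lemma 3.** (1) *A grid problem can be solved exactly with a number of evaluations of $\Psi_h$ and arithmetic operations that is polynomial in $N$.*

(2) *If $|\Psi_h|\le C$ on the grid, a $\rho$-solution can be found from values of $\Psi_h$ accurate to $\rho/(2N^2+4)$. The number of evaluations and bit operations is polynomial in $N$ and $\log(2+C/\rho)$. For $g_{\rm LR}$ and rational $Z$, $W$, $h$ and grid points, the total time is polynomial in the input length and $\log(2+1/\rho)$.*

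## 3. Global Optimization of Ridge Parameters

For $h>0$, let $\mathcal D(h)$ be the set of minimizers of $\Psi_h$ on $[0,1]^k$. We use the convention $h/0=\infty$, and we put $\tau(\delta)=p\dot f_u/(2\dot f_r)$, evaluated at $(r(\delta),\mathrm{df}(\delta))$. The following theorem gives the class of optimal ridge parameters (the proof is in Appendix A.2).

**Theorem 1.** (1) *The set $\mathcal D(h)$ has a least element $\hat\delta(h)$, and $\hat\delta_j(h)\ge\min\{1,h/q_j\}$. If $h_1<h_2$, then $a\le b$ for all $a\in\mathcal D(h_1)$ and $b\in\mathcal D(h_2)$. For all but countably many $h$, the set $\mathcal D(h)$ is a single point.*

(2) *Let $\delta^\star$ minimize the MSC in (2.1), and let $h^\star=\tau(\delta^\star)$. Suppose that one of the following holds:*

&nbsp;&nbsp;(a) *$f$ is quasi-concave;*

&nbsp;&nbsp;(b) *$g=g_{\rm LH}$;*

&nbsp;&nbsp;(c) *$g=g_{\rm LR}$ and $2kh^\star\le1$.*

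*Then $\delta^\star\in\mathcal D(h^\star)$, and every element of $\mathcal D(h^\star)$ minimizes the MSC. In particular,*

$$\min_{\delta\in[0,1]^k}\mathrm{MSC}(\delta)=\min_{h>0}\mathrm{MSC}(\hat\delta(h)).$$

In case (b), $\hat\delta_j(h)=\min\{1,h/z_j'W^{-1}z_j\}$. After rescaling $h$, this is the soft-thresholding class in Theorem 1 of Ohishi (2021). Cases (a) and (c) go beyond that theorem.

For the LR distance, $\hat\delta(h)$ may jump as $h$ varies. We therefore construct candidates on the grid $\Gamma^k$, where $m$ is a positive integer and

$$\Gamma=\{(i/m)^2\mid i=0,1,\dots,m\}.$$

The search is the chord method of Eisner & Severance (1976).

**Candidate Algorithm**

Step 1. Start with the ordered list $(0_k,1_k)$.

Step 2. Take adjacent members $a,b$ whose pair is not yet marked. Put $2h=\{r(b)-r(a)\}/\{s(b)-s(a)\}$, and find a minimizer $d$ of $\Psi_h$ on $\Gamma^k$.

Step 3. If $\Psi_h(d)<\Psi_h(a)$, insert $d$ between $a$ and $b$. Otherwise, mark the pair.

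Step 4. If all adjacent pairs are marked, output the list as $\mathcal S_m$. Otherwise, go to Step 2.

The output does not depend on $f$, and it has the following guarantee (the proof is in Appendix A.3).

**Theorem 2.** (1) *For every $h>0$,*

$$\min_{\Gamma^k}\Psi_h\le\min_{[0,1]^k}\Psi_h+\frac{hk}{m^2}.$$

(2) *The algorithm stops after at most $2km-1$ grid problems of size $km$. The set $\mathcal S_m$ is totally ordered and has at most $km+1$ elements. For every quasi-concave $f$, with $L=\max_{\mathcal R}\dot f_u$,*

$$\min_{\delta\in\mathcal S_m}\mathrm{MSC}(\delta)\le\min_{\delta\in[0,1]^k}\mathrm{MSC}(\delta)+\frac{Lpk}{2m^2}.$$

### 3.1. Examples

#### 3.1.1. The GIC

Here $f$ is linear and $L=\alpha$. One list $\mathcal S_m$ thus serves all $\alpha$, with error at most $\alpha pk/(2m^2)$ whatever the data. By Theorem 1 (1), increasing $\alpha$ never decreases any optimal ridge parameter.

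For a single $\alpha$, one grid problem is enough. Take $m=\lceil(\alpha pk/\epsilon)^{1/2}\rceil$ in Theorem 2 (1) and $\rho=\epsilon/(2n)$ in Lemma 3 (2). This gives the following.

**Corollary 1.** *For rational $Z$, $W$, $\alpha$ and $\epsilon>0$, a vector $\delta$ with $\mathrm{GIC}(\delta)\le\min\mathrm{GIC}+\epsilon$ can be computed in time polynomial in the input length, $\alpha$ and $1/\epsilon$. Neither $k$ nor $p$ needs to be fixed.*

#### 3.1.2. The $\mathrm{AIC_C}$

Up to a constant, the bias-corrected AIC of Ohishi (2021) is

$$\mathrm{AIC_C}(\delta)=ng_{\rm LR}(B^*_\delta)+\frac{np\{n+\mathrm{df}(\delta)\}}{n-p-1-\mathrm{df}(\delta)}\qquad(\mathrm{df}(\delta)<n-p-1).\tag{3.1}$$

Its penalty is convex, and $\tau(\delta)=p^2(2n-p-1)/[2\{n-p-1-\mathrm{df}(\delta)\}^2]$. Hence case (c) of Theorem 1 applies to all data whenever

$$n-1-p(k+2)\ge p\sqrt{k(2n-p-1)}.$$

### 3.2. Relationship with the Iterative Method

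For the GIC, the iterative method of Ohishi (2021) repeats the map

$$\zeta_h(\delta)=\big(\min\{1,h/c_j(\delta)\}\big)_{j=1,\dots,k},\qquad h=\alpha p/(2n).$$

This map is continuous and nondecreasing, so the iterates from $0_k$ or $1_k$ converge to a fixed point. The next proposition determines when the iteration from $0_k$ is correct for all data (the proof is in Appendix A.2).

**Proposition 1.** *Let $g=g_{\rm LR}$. If $2kh\le1$, that is, $\alpha pk\le n$, then $\zeta_h$ has exactly one fixed point, and this point minimizes $\Psi_h$. If $2kh>1$, there are data for which the iteration from $0_k$ converges to a point outside $\mathcal D(h)$.*

Trying both initial vectors does not remove the difficulty. Consider AIC with $(n,p,k)=(40,20,8)$. Let $z_j^*=2.5e_1$ for $j\le4$ and $z_j^*=5e_2$ for $j\ge5$, where $e_i$ is the $i$th unit vector. For $\delta=(x1_4',y1_4')'$,

$$\Psi_{1/2}(\delta)=\log(1+25x^2)-4x+\log(1+100y^2)-4y,$$

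and the iteration is

$$x\mapsto\min\{1,2(1+25x^2)/25\},\qquad y\mapsto\min\{1,(1+100y^2)/50\}.$$

From $0_k$ it converges to $(x,y)=(0.1,y_0)$, where $y_0=(5-\sqrt{21})/20$. From $1_k$ it stays at $(1,1)$. The AIC at $(1,y_0)$ is more than $22$ below its value at either limit.

## 4. Optimization to High Precision

Corollary 1 approximates the minimum value at a cost polynomial in $1/\epsilon$. We now locate the minimizer itself, using finer grids on shrinking boxes. The main step is to solve each grid problem with a slightly smaller and a slightly larger penalty, which gives rigorous lower and upper bounds.

### 4.1. Refinement Algorithm

Let $\eta_t=2^{-t}$, and define the nested floating-point grids

$$\mathbb G_t=\{2^a(1+i\eta_t)\mid a\in\mathbb Z,\ i=0,\dots,2^t-1\}.$$

For $d\in\mathbb G_t$, let $d^\downarrow$ and $d^\uparrow$ be its lower and upper neighbors in $\mathbb G_t$. For vectors, these are taken elementwise. Fix $h>0$.

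**Refinement Algorithm**

Step 1. Let $\overline\delta^{(1)}=1_k$. Let $\underline\delta_j^{(1)}$ be a power of two between $\frac14\min\{1,h/q_j\}$ and $\min\{1,h/q_j\}$. Put $\ell=\min_j\underline\delta_j^{(1)}$ and $t=2$.

Step 2. Let $\rho_t=h\ell\eta_t^2/8$. On the grid $\prod_j\big(\mathbb G_t\cap[\underline\delta_j^{(t-1)},\overline\delta_j^{(t-1)}]\big)$, find a $\rho_t$-solution $d^-$ for $\Psi_{h(1-\eta_t)}$ and a $\rho_t$-solution $d^+$ for $\Psi_{h(1+\eta_t)}$.

Step 3. Put $\underline\delta^{(t)}=\underline\delta^{(t-1)}\vee(d^-)^\downarrow$ and $\overline\delta^{(t)}=\overline\delta^{(t-1)}\wedge(d^+)^\uparrow$.

Step 4. Stop if the box is small enough. Otherwise, increase $t$ by one and go to Step 2.

Let $N_t$ be the size of the grid problems at stage $t$. With $\log^+x=\max\{0,\log x\}$, define

$$V(h)=\sum_{j=1}^k\log\hat\delta_j(h),\qquad K(h)=\sup_{0<x\le1}\frac{V(he^x)-V(he^{-x})}{x},\qquad \Lambda(h)=\sum_{j=1}^k\Big(1+\log^+\frac{q_j}h\Big).$$

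The condition number $K(h)$ measures the sensitivity of the minimizer to the penalty. The algorithm does not need to know it. The following theorem is proved in Appendix A.4.

**Theorem 3.** *For all data, all $h>0$ and all $t\ge2$:*

(1) *Every $\delta\in\mathcal D(h)$ satisfies $\underline\delta^{(t)}\le\delta\le\overline\delta^{(t)}$.*

(2) *We have $N_2\le8\Lambda(h)$, $N_{t+1}\le18K(h)+24k$, and*

$$\sum_{j=1}^k\log\big(\overline\delta_j^{(t)}/\underline\delta_j^{(t)}\big)\le\{3K(h)+4k\}2^{-t}.$$

If $K(h)<\infty$, the minimizer is therefore unique, and the error bound is halved at each stage while the size of the grid problems stays bounded. For the GIC with rational input, Lemma 3 shows that relative error $\epsilon$ is reached in time polynomial in the input length, $K(h)$ and $\log(1/\epsilon)$. Real inputs are also allowed, since Lemma 3 (2) uses only approximate values of $\Psi_h$.

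### 4.2. Bounds on the Condition Number

The next theorem bounds $K(h)$ in two settings (the proof is in Appendix A.5).

**Theorem 4.** *Let $0<\gamma<1$.*

(1) *For any data and any $h_0>0$,*

$$K(h)\le10\Lambda(h_0)/\gamma$$

*for all $\log h\in[\log h_0,\log h_0+1]$ outside a set of Lebesgue measure at most $\gamma$.*

(2) *Let $g=g_{\rm LR}$, let the errors in (1.1) be normal, and fix $h>0$. Let $\omega-1$ be the largest eigenvalue of $W^{-1}Z'Z$. For all $\mu$, $\Xi$ and $\Sigma$, with probability at least $1-\gamma$,*

$$K(h)\le300\sqrt{np}\,\omega\Lambda(h)/\gamma.$$

Part (1) shows that $K(h)$ is finite for almost every $h$, and its exceptional set does not depend on the precision. Part (2) covers the exact penalties of AIC and BIC. Since $\Lambda(h)\le k\{1+\log^+(\omega/h)\}$, their minimizers are found to $t$ binary digits, with probability at least $1-\gamma$, in a number of operations polynomial in $n$, $\omega$, $1/\gamma$ and $t$.

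We do not know whether a cost polynomial in the input length and $\log(1/\epsilon)$ is possible for every data set and every $\alpha$. In that generality, Corollary 1 and the enclosure in Theorem 3 (1) are what we prove. Our bounds are theoretical, and we have not studied running times numerically.

## 5. Limits of the Extension

Besides (3.1), Ohishi (2021) considers a criterion based on the Bartlett–Nanda–Pillai trace:

$$\mathrm{BNPC}(\delta)=n\,\mathrm{tr}\{B_\delta^*(I_p+B_\delta^*)^{-1}\}+\alpha\,\mathrm{df}(\delta).$$

Its $f$ is linear, but the gradient $(I_p+A)^{-2}$ of its distance violates (G2) when $p\ge2$. The $\mathrm{AIC_C}$ has an admissible distance, but its penalty is convex and has a pole. Corollary 1 fails for both criteria unless $\mathrm P=\mathrm{NP}$ (the proof is in Appendix A.6).

**Theorem 5.** *Let the input be $n$, $p$, $k$ in unary, with $n\ge k+p+1$, and a rational matrix $Z$. Let $W=I_p$. It is NP-hard to compute either of the following within an additive error of $1/5$:*

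(1) *the minimum of the $\mathrm{AIC_C}$ in (3.1);*

(2) *the minimum of the BNPC with $\alpha=2$.*

The first reduction is from the clique problem, as is the reduction of Bernholt & Fischer (2004) for the minimum covariance determinant. The second adapts the reduction of Natarajan (1995) from exact cover to sparse approximation.

## Appendix

### A.1. Proofs of Lemmas 1–3

*Lemma 1.* Let $R(x)=g(\sum_jx_jz_j^*z_j^{*\prime})$, so that $r(\delta)=R(\delta_1^2,\dots,\delta_k^2)$. The derivative

$$\frac{\partial R}{\partial x_j}=z_j^{*\prime}\dot G\Big(\sum_ix_iz_i^*z_i^{*\prime}\Big)z_j^*$$

is nonnegative by (G1) and nonincreasing in every coordinate by (G2). This gives all assertions except submodularity. For $v=x\vee y-y=x-x\wedge y\ge0_k$,

$$R(x\vee y)-R(y)=\int_0^1v'\nabla R(y+tv)\,dt\le\int_0^1v'\nabla R(x\wedge y+tv)\,dt=R(x)-R(x\wedge y).$$

Squaring commutes with $\wedge$ and $\vee$ on $[0,1]^k$, so $r$ is submodular. ∎

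*Lemma 2.* By monotonicity,

$$\kappa\,s(a-a\wedge b)\le\{F_1(a)-F_1(a\wedge b)\}-\{F_2(a)-F_2(a\wedge b)\}.$$

By submodularity, $F_2(a)-F_2(a\wedge b)\ge F_2(a\vee b)-F_2(b)\ge-\rho$. ∎

*Lemma 3.* We use two published results. A submodular function on the lower sets of a partially ordered set with $N$ elements can be minimized with polynomially many oracle calls and arithmetic operations (Schrijver, 2000). If it is integer-valued and bounded in absolute value by $C'\ge2$, it can be minimized in time polynomial in $N$ and $\log C'$ (Grötschel *et al.*, 1988, Chap. 10).

Identify a grid point $d$ with the set $A=\{(j,x)\mid x\in\Gamma_j,\ \min\Gamma_j<x\le d_j\}$. These are the lower sets of a disjoint union of chains with $N$ elements, and $\wedge,\vee$ correspond to $\cap,\cup$. Lemma 1 now gives (1).

For (2), put $\theta=\rho/(N^2+2)$. From an evaluation accurate to $\theta/2$, choose by a fixed rule an integer multiple $\bar\Psi(A)$ of $\theta$ within $\theta$ of $\Psi_h(A)$. Let

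$$\tilde\Psi(A)=\bar\Psi(A)+2\theta\,\#A\,(N-\#A).$$

For incomparable sets $A,B$, the last term has slack $4\theta\,\#(A\setminus B)\,\#(B\setminus A)\ge4\theta$ in the submodular inequality. This absorbs the four rounding errors. For comparable sets, the inequality is an identity. Thus $\tilde\Psi/\theta$ is integer-valued and submodular. Its minimizer is within $2\theta+\theta N^2/2\le\rho$ of the minimum of $\Psi_h$.

For $g_{\rm LR}$, the value $r(\delta)=\log(|W+B_\delta|/|W|)$ is the logarithm of a rational number computable in polynomial time. This proves the last assertion. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

We have $\partial\Psi_h/\partial\delta_j=2\{\delta_jc_j(\delta)-h\}$, which is negative at $\delta_j=0$. The first-order conditions on $[0,1]^k$ therefore say that every $\delta\in\mathcal D(h)$ satisfies

$$\delta_j=\min\{1,h/c_j(\delta)\}\qquad(j=1,\dots,k).\tag{A.1}$$

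Since $\nabla\mathrm{MSC}(\delta^\star)=\dot f_r\nabla\Psi_{h^\star}(\delta^\star)$, the point $\delta^\star$ satisfies (A.1) with $h=h^\star$.

*Proposition 1.* We use a scaling argument of the type in Krasnosel'skii (1964). Let $2kh\le1$, and let $a,b$ be fixed points. Their elements are positive, and

$$\mathrm{tr}\{B_b^*(I_p+B_b^*)^{-1}\}=\sum_jb_j^2c_j(b)\le kh\le\tfrac12.$$

Hence $B_b^*\preceq I_p$. Suppose that $\theta=\min_ja_j/b_j<1$, and put $\theta'=(1+\theta^2)/2\in(\theta,1)$. Then

$$I_p+B_a^*\succeq I_p+\theta^2B_b^*\succeq\theta'(I_p+B_b^*),$$

so $c_j(a)\le c_j(b)/\theta'$ for all $j$. By (A.1), $a_j\ge\theta'b_j$ for all $j$, which contradicts the definition of $\theta$. Thus $a\ge b$, and by symmetry $a=b$. A minimizer exists and is a fixed point, so the first assertion follows.

Now let $H=kh>1/2$, and take all $z_j^*$ equal, with $\|z_j^*\|^2=4H^2/k$. On $\delta=x1_k$, the iteration is $x\mapsto\min\{1,(1+4H^2x^2)/(4H)\}$. From $0$ it increases to its least fixed point $1/(2H)<1$. However,

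$$\frac d{dx}\Psi_h(x1_k)=-\frac{2H(1-2Hx)^2}{1+4H^2x^2},$$

so the value at $x=1$ is strictly smaller. ∎

*Theorem 1 (1).* The set $\mathcal D(h)$ is compact, and it is closed under $\wedge$ by submodularity. A minimizer of $s$ on it is therefore its least element. The lower bound follows from (A.1) and $c_j\le q_j$.

Lemma 2 with $F_i=\Psi_{h_i}$, $\kappa=2(h_2-h_1)$ and $\rho=0$ gives $a\le b$. Consequently the intervals $[\min_{\mathcal D(h)}s,\max_{\mathcal D(h)}s]$ have disjoint interiors. Such an interval is nondegenerate when $\mathcal D(h)$ has more than one point, so this happens for only countably many $h$.

*Theorem 1 (2).* In cases (b) and (c), equation (A.1) with $h=h^\star$ has only one solution. In case (b) this is because $c_j$ is constant, and in case (c) it follows from Proposition 1. Hence $\mathcal D(h^\star)=\{\delta^\star\}$.

In case (a), write $y(\delta)=(r(\delta),\mathrm{df}(\delta))'$, $y^\star=y(\delta^\star)$ and $\lambda(y)=\nabla f(y^\star)'(y-y^\star)$. If $y\in\mathcal R$ and $f(y)\ge f(y^\star)$, then $f\ge f(y^\star)$ on the segment from $y^\star$ to $y$. Differentiating at $y^\star$ gives

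$$f(y)\ge f(y^\star)\ \Longrightarrow\ \lambda(y)\ge0.\tag{A.2}$$

Since $\lambda(y(\delta))=\dot f_r(y^\star)\{\Psi_{h^\star}(\delta)-\Psi_{h^\star}(\delta^\star)\}$, it follows that $\delta^\star\in\mathcal D(h^\star)$.

Let $\delta\in\mathcal D(h^\star)$, so that $\lambda(y(\delta))=0$. If $y(\delta)$ is the lower left corner of $\mathcal R$, then $f(y(\delta))\le f(y^\star)$ by monotonicity. Otherwise, $\lambda<0$ on the open segment from $y(\delta)$ to that corner. By (A.2), $f<f(y^\star)$ there, and continuity again gives $f(y(\delta))\le f(y^\star)$. Thus $\delta$ minimizes the MSC. ∎

### A.3. Proof of Theorem 2

Given $\delta$, round its coordinates independently to a random point $d\in\Gamma^k$. If $\delta_j$ lies between consecutive points $x<y$ of $\Gamma$, choose $d_j\in\{x,y\}$ so that $\mathrm E[d_j^2]=\delta_j^2$. Then $\mathrm E[d_j]=(xy+\delta_j^2)/(x+y)$. With $x=(i/m)^2$,

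$$\delta_j-\mathrm E[d_j]=\frac{(\delta_j-x)(y-\delta_j)}{x+y}\le\frac{(2i+1)^2}{4m^2(2i^2+2i+1)}\le\frac1{2m^2}.$$

By Lemma 1 and Jensen's inequality, applied to one coordinate at a time,

$$\mathrm E[r(d)]\le r(\delta),\qquad \mathrm E[s(d)]\ge s(\delta)-\frac k{2m^2}.\tag{A.3}$$

This proves (1).

We next show by induction that the list is strictly increasing. Suppose that a point $d$ is inserted between $a$ and $b$ with parameter $h$. If $a\ne0_k$, then $a$ minimizes some $\Psi_{h_a}$ on $\Gamma^k$, and $\Psi_{h_a}(a)\le\Psi_{h_a}(b)$ gives $h_a\le h$. Equality is impossible because $\Psi_h(d)<\Psi_h(a)$. Lemma 2 then gives $a\le d$, which is trivial if $a=0_k$. In the same way, $d\le b$. Moreover, $d\ne a,b$ because $\Psi_h(d)<\Psi_h(a)=\Psi_h(b)$.

A strictly increasing list in $\Gamma^k$ has at most $km+1$ members. There are therefore at most $km-1$ insertions and $km$ markings.

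Finally, let $\delta$ minimize the MSC and let $d$ be its rounding. Choose adjacent $a,b\in\mathcal S_m$ and $\lambda\in[0,1]$ with $\mathrm E[s(d)]=\lambda s(a)+(1-\lambda)s(b)$. The pair is marked, so $a$ and $b$ minimize a common $\Psi_h$ on $\Gamma^k$. From $\mathrm E[\Psi_h(d)]\ge\Psi_h(a)=\Psi_h(b)$ and (A.3), we obtain

$$\bar r=\lambda r(a)+(1-\lambda)r(b)\le r(\delta),\qquad \bar u=\lambda\,\mathrm{df}(a)+(1-\lambda)\,\mathrm{df}(b)\le\mathrm{df}(\delta)+\frac{pk}{2m^2}.$$

Quasi-concavity and monotonicity give

$$\min\{\mathrm{MSC}(a),\mathrm{MSC}(b)\}\le f(\bar r,\bar u)\le f(r(\delta),\bar u)\le\mathrm{MSC}(\delta)+\frac{Lpk}{2m^2}.\qquad∎$$

### A.4. Proof of Theorem 3

By Theorem 1 (1), the initial box contains $\mathcal D(h)$. Fix $t\ge2$ and write $\eta=\eta_t\le1/4$. Assume that the box $\mathcal B=[\underline\delta^{(t-1)},\overline\delta^{(t-1)}]$ contains $\mathcal D(h)$. Its end points belong to $\mathbb G_t$. Consecutive points $x<y$ of $\mathbb G_t$ satisfy $\eta/2\le y/x-1\le\eta$, and hence

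$$\eta/3\le\log(y/x)\le\eta.\tag{A.4}$$

On each such interval $[x,y]$, put $\sigma(v)=(xy+v^2)/(x+y)$. The function $\sigma$ is continuous, fixes the grid points, and satisfies $|\sigma'-1|\le\eta/2$ between them. Define on $(0,1]^k$ the submodular functions

$$F^\pm(\delta)=r(\delta)-2h(1\pm\eta)\sum_j\sigma(\delta_j).$$

They agree with $\Psi_{h(1\pm\eta)}$ at grid points. On every grid cell they are concave in each $\delta_j^2$, so their minima over $\mathcal B$ are attained at grid points. Thus $d^\pm$ minimizes $F^\pm$ within $\rho_t$ over the whole box $\mathcal B$.

The bound on $\sigma'$ gives

$$\tfrac14\eta\le1-(1-\eta)\sigma'\le\tfrac74\eta,\qquad \tfrac14\eta\le(1+\eta)\sigma'-1\le\tfrac74\eta.$$

Therefore every two consecutive members of the sequence

$$\Psi_{h(1-2\eta)},\quad F^-,\quad\Psi_h,\quad F^+,\quad\Psi_{h(1+2\eta)}$$

satisfy the monotonicity assumption of Lemma 2, as $(F_1,F_2)$, with $\kappa=h\eta/2$. For $\delta\in\mathcal D(h)$, we apply that lemma to the corresponding pairs

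$$(a,b)=\big(\hat\delta(h(1-2\eta)),d^-\big),\quad(d^-,\delta),\quad(\delta,d^+),\quad\big(d^+,\hat\delta(h(1+2\eta))\big).$$

In the first and third pairs, $a\vee b\in\mathcal B$. In the second and fourth, $a\wedge b\in\mathcal B$. For the first and fourth, this uses $\hat\delta(h(1-2\eta))\le\delta\le\hat\delta(h(1+2\eta))$.

In each pair, one member is an exact minimizer over the cube and the other is a $\rho_t$-minimizer over $\mathcal B$. Hence $a_j-b_j\le\rho_t/\kappa=\ell\eta/4$ for all $j$. Every grid point not smaller than $\ell$ is at distance at least $\ell\eta/2$ from both of its neighbors. We conclude that

$$(d^-)^\downarrow\le\delta\le(d^+)^\uparrow,\qquad\hat\delta(h(1-2\eta))\le(d^-)^\uparrow,\qquad(d^+)^\downarrow\le\hat\delta(h(1+2\eta)).$$

The first relation proves (1) by induction.

Since $e^{-3\eta}\le1-2\eta$ and $1+2\eta\le e^{3\eta}$, the other two relations and (A.4) give

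$$\log\overline\delta_j^{(t)}\le\log\hat\delta_j(he^{3\eta})+2\eta,\qquad\log\underline\delta_j^{(t)}\ge\log\hat\delta_j(he^{-3\eta})-2\eta.$$

Summing over $j$ gives the bound $\{3K(h)+4k\}\eta$ on the logarithmic width. Each step of $\mathbb G_{t+1}$ has logarithmic length at least $\eta/6$, so $N_{t+1}\le18K(h)+24k$. Finally, $N_2=4\sum_j\log_2(1/\underline\delta_j^{(1)})\le8\Lambda(h)$. ∎

### A.5. Proof of Theorem 4

We first record a form of the Hardy–Littlewood maximal inequality. Let $U\le0$ be nondecreasing on $\mathbb R$, and let

$$U^*(y)=\sup_{0<x\le1}\frac{U(y+x)-U(y-x)}x.$$

Then, for $M>0$,

$$\mathrm{Leb}\{y\in[y_0,y_0+1]\mid U^*(y)>M\}\le10|U(y_0-1)|/M.\tag{A.5}$$

To see this, note that each point of the set is the center of a closed interval in $[y_0-1,y_0+2]$, of some radius $x$, over which $U$ increases by more than $Mx$. By the Vitali covering lemma, a countable disjoint subfamily, enlarged five times, covers the set. The increments over this subfamily sum to at most $|U(y_0-1)|$, which proves (A.5).

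By Theorem 1 (1), $V\le0$ is nondecreasing and $|V(h/e)|\le\Lambda(h)$. Part (1) is therefore (A.5) with $U(y)=V(e^y)$.

For part (2), let $\nu=(n-k-1)p$ and $T=\mathrm{tr}(\Sigma^{-1}W)$. The matrix $W$ is Wishart and independent of $Z$. Hence $T\sim\chi^2_\nu$ is independent of $(Z,W_0)$, where $W_0=W/T$. We condition on $(Z,W_0)$ and attach a subscript $w$ to quantities computed with $W=e^wW_0$. The quantities $\omega_w$ and $\Lambda_w=\Lambda_w(h)$ are nonincreasing in $w$.

There is no difficulty with measurability. The least minimizer is lower semicontinuous in the data, and the supremum defining $K$ may be restricted to rational $x$.

*Step 1: rescaling $W$ dominates a change of the penalty.* Let $x\ge0$ and $\Omega\ge\omega_w$. We have $B_\delta\preceq(\Omega-1)e^wW_0$, and Bernoulli's inequality gives $e^{\Omega x}\ge1+\Omega(e^x-1)$. Hence

$$e^{w+\Omega x}W_0+B_\delta\succeq e^x(e^wW_0+B_\delta).$$

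Since $c_{j,w}(\delta)=z_j'(e^wW_0+B_\delta)^{-1}z_j$, the function $e^{-x}r_w-r_{w+\Omega x}$ is nondecreasing in $\delta$.

For $h'>0$, apply Lemma 2 with $\kappa=\rho=0$ to

$$F_1=e^{-x}r_w-2h's,\qquad F_2=r_{w+\Omega x}-2h's,$$

and to their least minimizers $a$ and $b$. It shows that $a\wedge b$ minimizes $F_1$, so $a\le b$. Therefore

$$V_w(h'e^x)\le V_{w+\Omega x}(h').\tag{A.6}$$

In particular, $U(w)=V_w(h)$ is nondecreasing.

*Step 2: the bound on a unit interval.* Let $i$ be an integer, $w\in[i,i+1]$ and $\Omega=\omega_{i-1}$. For $x\le1/\Omega$, we use (A.6) at $(w,h')=(w,h)$ and at $(w-\Omega x,he^{-x})$ to get

$$V_w(he^x)-V_w(he^{-x})\le U(w+\Omega x)-U(w-\Omega x)\le\Omega x\,U^*(w).$$

For $1/\Omega<x\le1$, the left side is at most $\Lambda_i\le\Omega x\Lambda_i$. Thus

$$K_w(h)\le\Omega\max\{U^*(w),\Lambda_i\}.$$

We also have $|U(i-1)|\le\Lambda_i$, $\Omega\le e^2\omega_w$ and $\Lambda_i\le\Lambda_w+k\le2\Lambda_w$. For $M\ge1$, apply (A.5) at the level $M\Lambda_i$. It follows that

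$$K_w(h)\le15M\omega_w\Lambda_w\tag{A.7}$$

outside a subset of $[i,i+1]$ of measure at most $10/M$.

*Step 3: integration.* The density $\varphi$ of $\log T$ is unimodal. By Stirling's inequality, its maximum satisfies

$$\max\varphi=\frac{(\nu/2)^{\nu/2}e^{-\nu/2}}{\Gamma(\nu/2)}\le\sqrt{\frac\nu{4\pi}}.$$

On a unit interval, the supremum of $\varphi$ is at most its integral plus its variation. Hence

$$\sum_i\sup_{[i,i+1]}\varphi\le1+2\max\varphi\le2\sqrt\nu.$$

Thus (A.7) fails at $w=\log T$ with conditional probability at most $20\sqrt\nu/M$. Taking $M=20\sqrt\nu/\gamma$ and using $\nu\le np$ completes the proof. ∎

### A.6. Proof of Theorem 5

We reduce from CLIQUE and from EXACT COVER BY 3-SETS, both of which are NP-complete (Garey & Johnson, 1979).

*Part (1).* Take a graph with $v$ vertices and $k$ edges. The question is whether it has a clique of size $t\ge2$, and we may assume that $m=t(t-1)/2\le k$. Put

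$$p=2(v+k),\qquad n=p(k-m+5/2)+1,\qquad\beta=\{2k(t+1)\}^t3^{2n}.$$

If the $j$th edge joins $i$ and $i'$, let $z_j=\beta(e_i-e_{i'})\in\mathbb R^p$. The input has polynomial length, $n\ge k+p+1$, and

$$n-p-1-\mathrm{df}(\delta)=p\{s(\delta)-m+1/2\}.$$

Suppose that a clique exists, and let $\delta$ be the indicator of its edges. Then $r(\delta)=(t-1)\log(1+t\beta^2)$, and the penalty in (3.1) is at most $4n^2$. Hence

$$\min\mathrm{AIC_C}/n\le2(t-1)\log\beta+t\log(t+1)+4n.\tag{A.8}$$

Suppose that no clique exists. A feasible $\delta$ has $s(\delta)>m-1/2$, so $S=\{j\mid\delta_j\ge1/(2k)\}$ contains at least $m$ edges.

We claim that $S$ contains a forest with $t$ edges. Otherwise, its components have sizes $t_i$ with $\sum_i(t_i-1)\le t-1$. Then $\#S\le\sum_it_i(t_i-1)/2\le m$, and equality forces a clique of size $t$.

The vectors $e_i-e_{i'}$ of this forest are linearly independent and integral, so their Gram determinant is at least one. Consequently $|I_p+B_\delta|\ge(\beta/2k)^{2t}$. The penalty is positive, so

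$$\min\mathrm{AIC_C}/n\ge2t\log\beta-2t\log(2k).$$

By the choice of $\beta$, this exceeds the right side of (A.8) by more than one. This proves (1).

*Part (2).* Take $J\ge1$ triples in a set of $3m$ elements, where $m\ge2$, and let $\chi_1,\dots,\chi_J$ be their indicator vectors. The question is whether $m$ of the triples cover the set. Put

$$k=J+1,\qquad p=9m^2(m+1)+3m+J,\qquad n=2p+1,\qquad\beta=32n^3J^2.$$

With $e_j\in\mathbb R^J$, and padding with zeros to dimension $p$, define

$$a_j=(\chi_j',e_j'/n,0')',\qquad y=(1_{3m}'/(3m),0')',\qquad z_j=\beta a_j\ \ (j\le J),\qquad z_k=y.$$

Here $r(\delta)=p-\mathrm{tr}(I_p+B_\delta)^{-1}$ is nondecreasing, and the BNPC equals $n\{r-(1-1/n)s\}$ plus a known constant. Since

$$\frac{\partial r}{\partial\delta_k}=2\delta_ky'(I_p+B_\delta)^{-2}y\le2\|y\|^2\le\tfrac13,$$

every minimizer has $\delta_k=1$. We fix this value and study

$$\Phi(\delta)=nr(\delta)-(n-1)\sum_{j\le J}\delta_j,$$

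which differs from the BNPC by a known constant.

Let $\xi=1/(8nJ)$ and $S\subset\{1,\dots,J\}$. Suppose that $\delta_j\ge\xi$ for $j\in S$ and $\delta_j=0$ for the other $j\le J$. The Gram matrix of the $a_j$ dominates $I_J/n^2$. Hence $C=\sum_{j\in S}\delta_j^2z_jz_j'$ has rank $\#S$, and its nonzero eigenvalues are at least

$$\theta=(\beta\xi/n)^2=16n^2J^2\ge8n(J+1).$$

Let $\Pi$ be the orthogonal projection onto the range of $C$, and let $\lambda_S=\|(I_p-\Pi)y\|^2$. Then $(I_p+C)^{-1}=I_p-\Pi+E$ with $0\preceq E\preceq\Pi/\theta$. The Sherman–Morrison formula gives

$$r(\delta)=\#S-\mathrm{tr}E+\frac{\lambda_S+y'E^2y}{1+\lambda_S+y'Ey}.$$

Since $\|y\|\le1$, it follows that

$$\Big|r(\delta)-\#S-\frac{\lambda_S}{1+\lambda_S}\Big|\le\frac{J+1}\theta\le\frac1{8n}.\tag{A.9}$$

Suppose that $S$ is an exact cover, and take $\delta_j=1$ on $S$. Then

$$\lambda_S\le\Big\|y-\frac1{3m}\sum_{j\in S}a_j\Big\|^2=\frac1{9mn^2}\le\frac1{8n},$$

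and (A.9) gives $\Phi(\delta)\le m+1/4$.

Suppose that there is no exact cover. For any $\delta$ with $\delta_k=1$, let $S=\{j\le J\mid\delta_j\ge\xi\}$. Setting the other $\delta_j$ with $j\le J$ to zero does not increase $r$, and $\sum_{j\le J}\delta_j\le\#S+1/(8n)$. Therefore (A.9) gives

$$\Phi(\delta)\ge\#S+\frac{n\lambda_S}{1+\lambda_S}-\frac14.$$

If $\#S\ge m+1$, the right side is at least $m+3/4$. If $\#S\le m$, some element is uncovered, so $\lambda_S\ge1/(9m^2)$. Then $n\lambda_S/(1+\lambda_S)\ge n/(18m^2)\ge m+1$, and the same lower bound holds.

The two cases are separated by $1/2$, so an approximation within $1/5$ distinguishes them. ∎
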